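# A SHORT PROOF OF THE HO–HSING EXPANSION FOR THE EMPIRICAL PROCESS OF LONG-MEMORY MOVING AVERAGES

Claude

*Autonomous unpublished manuscript*

Consider $X_n=\sum_{j\ge1}a_j\varepsilon_{n-j}$, with iid centered innovations and coefficients regularly varying with index $-\beta$, $1/2<\beta<1$. For each positive integer $p<(2\beta-1)^{-1}$, Ho and Hsing (1996) expanded the empirical process of $\{X_n\}$ into $p+1$ uncorrelated terms and bounded the uniform error, in probability and almost surely. We give a short proof of both bounds. A single recursion controls the Fourier transform of the error at all frequencies, and Esseen's smoothing inequality then controls the supremum. We require only that the innovations have a finite moment of order $2/\beta$ and a characteristic function decaying at some power rate. Both conditions follow from the original ones.

*AMS subject classifications.* Primary 60G10; secondary 60G30, 60E10.

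*Key words and phrases.* Asymptotic expansion, empirical characteristic function, empirical process, long-range dependence, smoothing inequality.

## 1. Introduction

Let $\varepsilon_n$, $n\in\mathbb Z$, be iid with distribution function $G$, mean zero and finite variance. Fix $\beta\in(1/2,1)$ and coefficients $a_j=j^{-\beta}L(j)$, with $L$ slowly varying at infinity. We study the stationary long-memory sequence

$$X_n=\sum_{j\ge1}a_j\varepsilon_{n-j}.\tag{1.1}$$

Our aim is a simple proof of the expansion of its empirical process given in Theorems 2.1 and 2.2 of Ho and Hsing (1996). Section 2 states the results and the conditions on $G$, and explains the idea. Section 3 contains the proofs.

For functions of long-memory Gaussian sequences, Dehling and Taqqu (1989) obtained a uniform approximation of the empirical process from Hermite expansions and chaining. Ho and Hsing (1996) treated (1.1) by combining chaining with a martingale difference decomposition, repeated Taylor expansions of conditional distribution functions and estimates of multiple covariance sums. Giraitis and Surgailis (1999) proved the first-order limit theorem with slightly more than two moments, and Koul and Surgailis (2002) returned to the higher-order expansion.

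The most economical earlier proof known to us is that of Wu (2003). It splits the error into a martingale with discontinuous paths and a differentiable remainder [see also Wu (2004), Section 2]. The martingale needs its own maximal inequality in the space variable. The remainder is bounded through integrals of its square and of its squared derivative, which are estimated by projections and induction on the order. Wu's result also covers weighted suprema and keeps track of slowly varying factors. These refinements are not part of the Ho–Hsing theorems, and we do not pursue them.

Fourier methods have a history here as well. Theorem 4.1 of Ho and Hsing (1996) expands the empirical characteristic function to first order at a fixed frequency. Sang, Sang and Xu (2018) combine Fourier transforms with projections to estimate quadratic functionals of the density, and Liu, Xiong and Xu (2023) do so for partial sums of a fixed integrable function of $X_n$. The latter paper contains the case $q=1$ of our formula (3.6), and also the device of treating finitely many lags separately.

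We expand the empirical characteristic function to order $p$, with an error bound that is *uniform in the frequency*. After that, the passage to distribution functions is the classical one from the Berry–Esseen theorem. There is no chaining, no Taylor expansion of distribution functions and no multiple covariance sum, and the error is not split into a rough part and a smooth part.

## 2. Main results

Write $F$ and $\phi$ for the distribution function and the characteristic function of $X_n$, and $\psi$ for the characteristic function of $G$. Our conditions on $G$ are

$$\int u\,dG(u)=0,\qquad \int|u|^{2/\beta}\,dG(u)<\infty,\tag{2.1}$$

and

$$|\psi(t)|\le C(1+|t|)^{-\delta}\quad\text{for some }\delta>0,\ C<\infty\text{ and all }t\in\mathbb R.\tag{2.2}$$

They make $F$ infinitely differentiable (Lemma 3.3). In the notation of Ho and Hsing (1996), put $Y_{N,0}=N$ and

$$Y_{N,r}=\sum_{n=1}^N\ \sum_{1\le j_1<\cdots<j_r}\ \prod_{s=1}^r a_{j_s}\varepsilon_{n-j_s},\qquad \sigma_{N,r}^2=\operatorname{Var}(Y_{N,r}),$$

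$$S_{N,p}(x)=\sum_{n=1}^N I(X_n\le x)-\sum_{r=0}^p(-1)^rF^{(r)}(x)Y_{N,r},$$

$$\gamma=\gamma(\beta,p)=(2\beta-1)\wedge\bigl(1-p(2\beta-1)\bigr).$$

**Theorem 2.1.** *Let $\{X_n\}$ be as in (1.1), with $G$ satisfying (2.1) and (2.2), and let $p$ be an integer with $1\le p<(2\beta-1)^{-1}$. To each $\zeta>0$ there corresponds $C<\infty$ such that, for all $N\ge1$,*

$$E\sup_{x\in\mathbb R}|S_{N,p}(x)|^2\le C\sigma_{N,p}^2N^{-\gamma+\zeta}.\tag{2.3}$$

*In particular, for all $N\ge1$ and $b>0$,*

$$P\Bigl\{\sigma_{N,p}^{-1}\sup_{x\in\mathbb R}|S_{N,p}(x)|>b\Bigr\}\le Cb^{-2}N^{-\gamma+\zeta}.\tag{2.4}$$

**Theorem 2.2.** *If the hypotheses of Theorem 2.1 hold and $\lambda<\gamma/2$, then, as $N\to\infty$,*

$$\frac{N^\lambda}{\sigma_{N,p}}\sup_{x\in\mathbb R}|S_{N,p}(x)|\to0\quad\text{a.s.}$$

**Remark 2.1.** These statements contain Theorems 2.1 and 2.2 of Ho and Hsing (1996). There $G$ is centered, with a finite fourth moment and $p+3$ bounded, continuous and integrable derivatives. Then (2.1) holds because $2/\beta<4$, and (2.2) holds because integration by parts gives $|t\psi(t)|\le\int|G''|$. Their probability bound is (2.4) with an additional factor $1\vee b^{-\zeta}$ on the right.

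**Remark 2.2.** Condition (2.2) is a familiar one for linear processes; see Giraitis, Koul and Surgailis (1996) and Liu, Xiong and Xu (2023).

Here is the idea of the proof. The Fourier–Stieltjes transform of $S_{N,p}$ is

$$\hat S_N(t)=\sum_{n=1}^Ne^{itX_n}-\phi(t)\sum_{r=0}^p(it)^rY_{N,r}.\tag{2.5}$$

With $\xi_j=ta_j\varepsilon_{n-j}$, we have $e^{itX_n}=\prod_je^{i\xi_j}$. Replace each factor by $\psi(ta_j)(1+i\xi_j)$, which has the same mean and agrees with it to first order. [A similar product appears in McLeish (1974).] The result is $\phi(t)\prod_j(1+i\xi_j)$. Its terms of degree at most $p$, summed over $n$, are exactly those subtracted in (2.5).

Making the replacement one factor at a time gives orthogonal errors whose norms grow at most polynomially in $t$. The $j$th error carries the factor $\psi(ta_1)\cdots\psi(ta_{j-1})$, which cancels this growth for all but finitely many $j$.

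## 3. Proofs

The hypotheses of Theorem 2.1 are in force from now on. We write $\|\cdot\|$ for the $L_2$ norm and $\mathscr F_m=\sigma(\varepsilon_k:k\le m)$. The positive constants $C$ and $c$ never depend on $t$, $j$, $n$ or $N$. Put

$$H_0=\tfrac12\vee\bigl(1-(p+1)(\beta-\tfrac12)\bigr)=1-p(\beta-\tfrac12)-\tfrac\gamma2 .$$

Fix $H\in(H_0,1)$ and set

$$d=\frac{1-H}{p+1}\in\bigl(0,\beta-\tfrac12\bigr),\qquad \kappa=\tfrac12+(p+1)d=\tfrac32-H\in\bigl(\tfrac12,1\bigr).$$

For each $\eta>0$, regular variation gives $j^{-\beta-\eta}\le a_j\le j^{-\beta+\eta}$ for all large $j$ [Feller (1971), page 277]. Hence

$$|a_j|\le Cj^{-1/2-d},\qquad |a_j|^{1/\beta}\le Cj^{-\kappa}.\tag{3.1}$$

For the moment fix $n$ and $t$, and let $\tau=1+|t|$, $\xi_j=ta_j\varepsilon_{n-j}$ and $\psi_j=\psi(ta_j)$. Put $U_{j,0}=1$ and

$$U_{j,r}=\sum_{j\le j_1<\cdots<j_r}\xi_{j_1}\cdots\xi_{j_r},\qquad j,r\ge1 .$$

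The summands are orthogonal, so

$$\|U_{j,r}\|^2\le\Bigl(\sum_{k\ge j}\|\xi_k\|^2\Bigr)^r\le Ct^{2r}j^{-2rd}.\tag{3.2}$$

For $q\ge0$, define the error left by $q$ terms when only the lags $k\ge j$ are kept:

$$D_{j,q}=\exp\Bigl(i\sum_{k\ge j}\xi_k\Bigr)-\Bigl(\prod_{k\ge j}\psi_k\Bigr)\sum_{0\le r<q}i^rU_{j,r}.$$

Finally, let $\Delta_{j,q}=D_{j,q}-\psi_jD_{j+1,q}$, which is $\mathscr F_{n-j}$-measurable. The following lemma is the Fourier counterpart of the inductions on the order in Ho and Hsing (1996) and Wu (2003).

**Lemma 3.1.** *For $1\le q\le p+1$ and $j\ge1$, we have $E(\Delta_{j,q}\mid\mathscr F_{n-j-1})=0$ and*

$$\|\Delta_{j,q}\|\le C|t|\,\tau^{q+1}j^{-1/2-qd}.\tag{3.3}$$

**Proof.** Since $D_{j,0}=e^{i\xi_j}D_{j+1,0}$ and $U_{j,r}=U_{j+1,r}+\xi_jU_{j+1,r-1}$ for $r\ge1$, we have the recursion

$$\Delta_{j,q}=i\psi_j\xi_j\,D_{j+1,q-1}+w_j\,D_{j+1,0},\qquad w_j=e^{i\xi_j}-\psi_j(1+i\xi_j).\tag{3.4}$$

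Both $\xi_j$ and $w_j$ are centered functions of $\varepsilon_{n-j}$, and their multipliers are $\mathscr F_{n-j-1}$-measurable. This proves the first assertion.

Let $\rho_j=e^{i\xi_j}-1-i\xi_j$. Then $w_j=\rho_j-(1+i\xi_j)E\rho_j$ and $|\rho_j|\le2(|\xi_j|\wedge\xi_j^2)\le2|\xi_j|^{1/\beta}$. By (2.1) and (3.1),

$$\|w_j\|\le(2+\|\xi_j\|)\,\|\rho_j\|\le C\tau|ta_j|^{1/\beta}\le C|t|\,\tau^2j^{-\kappa}.\tag{3.5}$$

As $j\to\infty$, the exponential in $D_{j,q}$ tends to 1 in $L_2$, and so does its mean $\prod_{k\ge j}\psi_k$. With (3.2), this shows that $\|D_{j,q}\|\to0$ for $q\ge1$. Iterating $D_{j,q}=\Delta_{j,q}+\psi_jD_{j+1,q}$ therefore gives the orthogonal series

$$D_{j,q}=\sum_{k\ge j}\psi_j\cdots\psi_{k-1}\,\Delta_{k,q},\qquad q\ge1,\tag{3.6}$$

where an empty product equals 1.

We prove (3.3) by induction on $q$, together with

$$\|D_{j,q}\|\le C\tau^{q+2}j^{-qd}.\tag{3.7}$$

Since $|D_{j,0}|=1$, (3.7) holds for $q=0$. Suppose it holds for $q-1$, where $1\le q\le p+1$. By (3.4), (3.5) and independence,

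$$\|\Delta_{j,q}\|\le C|t|j^{-1/2-d}\cdot\tau^{q+1}j^{-(q-1)d}+C|t|\,\tau^2j^{-\kappa}.$$

This gives (3.3), because $\kappa\ge1/2+qd$. By (3.6), $\|D_{j,q}\|^2\le\sum_{k\ge j}\|\Delta_{k,q}\|^2$, and (3.7) follows for $q$. □

**Lemma 3.2.** *For all $t\in\mathbb R$ and $N\ge1$, the quantity in (2.5) satisfies*

$$\|\hat S_N(t)\|\le C(|t|\wedge1)N^H .$$

**Proof.** Restore the index $n$ by writing $Z_{n,j}=\psi_1\cdots\psi_{j-1}\Delta_{j,p+1}$. Since $\hat S_N(t)$ is the sum of $D_{1,p+1}$ over $n=1,\dots,N$, (3.6) gives

$$\hat S_N(t)=\sum_{n=1}^N\sum_{j\ge1}Z_{n,j}.$$

By Lemma 3.1, $Z_{n,j}$ and $Z_{n',j'}$ are orthogonal unless $n-j=n'-j'$. We claim that

$$\|Z_{n,j}\|\le C(|t|\wedge1)j^{-\kappa}.\tag{3.8}$$

Infinitely many $a_j$ are nonzero, so (2.2) provides a fixed $J$ with $|\phi(t)|\le|\psi_1\cdots\psi_J|\le C\tau^{-p-3}$ for all $t$. If $|t|\le1$ or $j>J$, then (3.8) follows from (3.3). If $|t|>1$ and $j\le J$, a constant bound suffices, and orthogonality and (3.2) give

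$$\|Z_{n,j}\|\le\|D_{1,p+1}\|\le1+C|\phi(t)|\tau^p\le C.$$

This proves (3.8). Now use orthogonality in $n$ for each $j\le N$, and orthogonality in $j>N$ for each $n$:

$$\begin{aligned}
\|\hat S_N(t)\|&\le\sum_{j\le N}\Bigl\|\sum_{n=1}^NZ_{n,j}\Bigr\|+\sum_{n=1}^N\Bigl\|\sum_{j>N}Z_{n,j}\Bigr\|\\
&\le C(|t|\wedge1)\Bigl[N^{1/2}\sum_{j\le N}j^{-\kappa}+N\Bigl(\sum_{j>N}j^{-2\kappa}\Bigr)^{1/2}\Bigr].
\end{aligned}$$

As $1/2<\kappa<1$, the bracket is at most $CN^{3/2-\kappa}=CN^H$. □

Two routine facts about $F$ and the normalization remain.

**Lemma 3.3.** (i) *$F$ is infinitely differentiable. For each $r\ge0$, $F^{(r+1)}$ is bounded and integrable, vanishes at $\pm\infty$, and satisfies $\int e^{itx}F^{(r+1)}(x)\,dx=(-it)^r\phi(t)$.*

(ii) *For each $\eta>0$ there is $c>0$ such that $\sigma_{N,p}\ge cN^{H_0+\gamma/2-\eta}$ for all $N\ge1$.*

**Proof.** (i) Separating odd and even lags in (1.1) writes $\phi$ as a product of two characteristic functions. Each has a bounded continuous derivative and, by (2.2), decays faster than any power. Hence $\phi$ and $\phi'$ decay faster than any power. By Fourier inversion, $F^{(r+1)}$ exists and is the inverse transform of $(-it)^r\phi(t)$, so it is bounded and vanishes at $\pm\infty$. By Plancherel's theorem, $(1+|x|)F^{(r+1)}(x)$ is square integrable, so $F^{(r+1)}$ is integrable.

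(ii) Take an integer $m\ge p$ such that $a_j\ge j^{-\beta-\eta/p}$ for $j\ge m$. For $mN<k_1<\cdots<k_p\le2mN$, the coefficient of $\varepsilon_{-k_1}\cdots\varepsilon_{-k_p}$ in $Y_{N,p}$ is

$$\sum_{n=1}^N\prod_{s=1}^pa_{n+k_s}\ge N(3mN)^{-p\beta-\eta}.$$

There are $\binom{mN}{p}\ge N^p$ such index sets. Products over distinct index sets are orthogonal, and $E\varepsilon_0^2>0$ by (2.2). Thus $\sigma_{N,p}\ge cN^{p/2+1-p\beta-\eta}$, as required. □

We use Esseen's smoothing inequality in the following form [Esseen (1945); Petrov (1975), Chapter V, Theorem 2]. Let $A$ be bounded and nondecreasing. Let $B$ be differentiable and of bounded variation, with $B(\pm\infty)=A(\pm\infty)$. Denote their Fourier–Stieltjes transforms by $\hat A$ and $\hat B$. Then, with an absolute constant $C$, for every $T>0$,

$$\sup_x|A(x)-B(x)|\le C\int_{-T}^T\frac{|\hat A(t)-\hat B(t)|}{|t|}\,dt+\frac CT\sup_x|B'(x)|.\tag{3.9}$$

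**Proof of Theorem 2.1.** Let $M_N=\sup_x|S_{N,p}(x)|$, which is measurable by right continuity. For each realization, take $T=N$ and

$$A(x)=\sum_{n=1}^NI(X_n\le x),\qquad B(x)=\sum_{r=0}^p(-1)^rF^{(r)}(x)Y_{N,r}.$$

By Lemma 3.3(i), (3.9) applies, $\hat A-\hat B=\hat S_N$ and $\sup|B'|\le C\sum_{r=0}^p|Y_{N,r}|$. Also $\|Y_{N,r}\|\le CN$, by (3.2) with $t=j=1$. Minkowski's integral inequality and Lemma 3.2 yield

$$\|M_N\|\le CN^H\int_{-N}^N\frac{|t|\wedge1}{|t|}\,dt+C\le CN^H(1+\log N).$$

Since $H\in(H_0,1)$ was arbitrary, the logarithm can be absorbed. Thus, for each $\eta>0$,

$$\|M_N\|\le CN^{H_0+\eta},\qquad N\ge1.\tag{3.10}$$

Taking $\eta=\zeta/4$ here and in Lemma 3.3(ii) proves (2.3). Chebyshev's inequality gives (2.4). □

**Proof of Theorem 2.2.** We use the standard bisection argument [cf. Móricz (1976)]. Let $\eta=(\gamma/2-\lambda)/3$, and put

$$M_N^*=\max_{1\le n\le N}M_n,\qquad M_N^{**}=\max_{1\le n\le N}\sup_x|S_{N+n,p}(x)-S_{N,p}(x)|.$$

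These two variables have the same law by stationarity, and $M_{2N}^*\le M_N+(M_N^*\vee M_N^{**})$. By (3.10),

$$\|M_{2N}^*\|\le CN^{H_0+\eta}+\sqrt2\,\|M_N^*\|.$$

Because $H_0+\eta>1/2$, iteration gives $\|M_{2^k}^*\|\le C2^{k(H_0+\eta)}$. Hence

$$E\sum_{k\ge0}\bigl(2^{-k(H_0+2\eta)}M_{2^k}^*\bigr)^2<\infty,$$

and the terms of this series tend to zero almost surely. Since $M_N\le M_{2^k}^*$ for $2^{k-1}<N\le2^k$, we obtain $M_N=o(N^{H_0+2\eta})$ a.s. By Lemma 3.3(ii),

$$\frac{N^\lambda M_N}{\sigma_{N,p}}=o\bigl(N^{\lambda+3\eta-\gamma/2}\bigr)=o(1)\quad\text{a.s.}\qquad\square$$
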